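# Online Learning of Facility Locations with an Optimal Additive Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Facility location game of Pasteris, He, Vitale, Wang and Herbster, in which a learner repeatedly opens a subset of $N$ sites before seeing the opening and connection costs. The known efficient algorithms have an additive term of order at least $\sqrt T$ over $T$ trials. We give a quasi-linear time algorithm whose additive term is polylogarithmic. Against any set of $K$ sites, it pays that set's connection cost with factor one and its opening cost with factor $(1+\epsilon)\ln T$. The second factor becomes a constant when the set's average opening cost is bounded away from zero. For costs in $[0,1]$ and fixed $\epsilon$, the additive term is $O(K\ln T\,\ln(N\ln T))$.

We prove matching lower bounds, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In particular, when some $K$ sites have zero loss, a loss of $(1+o(1))K\ln N\ln T$ is attainable in polynomial time and the constant $1$ cannot be lowered, although exponential time allows $O(K\ln N)$. We also extend the algorithm to migration costs and changing comparators.

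## 1 Introduction

In the Facility location game [1], a learner serves $T$ users in turn. Before each user arrives it opens some of $N$ sites. It then pays the opening costs of those sites, each at most $C$, and the cheapest of their connection costs, each at most $D$. All costs may change arbitrarily between trials, and no metric is assumed.

Take any set of $K$ sites, with cumulative opening cost $F$ and cumulative connection cost $S$. The main theorem of Pasteris et al. [1] gives an expected loss of
$$O\Big((S+F)\ln T+K(C+D)\ln T\sqrt{T\ln N}\Big)\tag{1}$$
in time $O(N\ln N\ln T)$ per trial. For any $\epsilon\in(0,1]$, the simplest form of our algorithm has expected loss at most
$$S+(1+\epsilon)F\ln T+O\Big(\frac K\epsilon\,(C\ln T+D)\ln N\Big)\tag{2}$$
in time $O(N\ln N)$ per trial. There is no $\sqrt T$ term, even though the coefficient of $S$ is exactly one.

Our main algorithm needs no tuning, and it replaces the factor $\ln T$ on $F$ by essentially $1+\ln(DT/F)$. We show that this factor and the additive term $K\ln N\ln T$ are both optimal for polynomial-time algorithms.

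### 1.1 Related Work

Besides [1], the closest work is that of Pasteris, Rumi, Vitale and Cesa-Bianchi [2], who study bandit feedback. In our notation, with $C=D=1$, they obtain
$$S+\tfrac12F\ln(T/N^2)+\tilde O(N\sqrt T).$$
They also show that drawing $M$ sites per trial gives
$$S+(1-1/K)^M(T-S)+(M/K)F+O\big(\sqrt{M(N+M)T\ln N}\big).$$
So a coefficient of one on $S$ was already available at the price of a $\sqrt T$ term. So was any single point of our trade-off curve, when $K$ is known. We use the full feedback of [1] and attain the whole curve at once, for every $K$, with a polylogarithmic additive term. We know of no earlier polynomial-time algorithm for the game with such an additive term, and of no earlier lower bound of order $K\ln N\ln T$. The offline counterpart of the factor $1+\ln(DT/F)$ is known from submodular maximisation with linear costs [3].

Hedge [4] can exchange its $\sqrt T$ term for a factor of $1+\epsilon$. In this game it needs exponential time, and the factor multiplies $S$ as well as $F$. Online $k$-clustering has been studied with and without moving costs [5, 6, 7], but those works assume a metric and have no opening costs. Gupta, Kehne and Levin [8] use multiplicative weights and sampling for non-metric facility location. In their model users arrive in random order and each site is paid for once.

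Several of our ingredients are known. Splitting the connection cost into layers comes from [1], and opening a site with probability $1-e^{-x}$ is Poisson rounding [9]. Our weights are unnormalised, as in Winnow [10], and follow the Prod update [11]. We mix learning rates in the manner of [12] and read weights as wealth, as in [13]. The extension to changing comparators uses a weight floor, as in [14], and lazy resampling, as in [15]. The main new step is the pair of inequalities in Theorems B.1 and B.2. They charge the excess connection cost to the logarithm of a single weight, with no second-order remainder.

Our lower bounds start from the hardness of set cover [16]. The bound on the additive term hides the comparator in one of many copies of a hard instance, an idea used by Feige and Korman for online set cover [17]. The bound on the trade-off curve follows the repeated covering argument of Guha and Khuller [18]. A cardinality-constrained analogue of that bound appears in [2].

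### 1.2 Structure of the Paper

Section 2 describes the game and states our results, and Section 3 gives the algorithms. Appendix A treats their running time. Appendix B states the steps of the analysis, and Appendix C proves the upper bounds. Appendix D proves the lower bounds and the separation from exponential time.

### 1.3 Definitions

We write $[n]:=\{1,\dots,n\}$ and $u^+:=\max\{u,0\}$. On vectors, positive parts, maxima and inequalities act componentwise. The vector $e_1$ is the first standard basis vector. For $x\in\mathbb R^N$ and $A\subseteq[N]$ we write $x(A):=\sum_{i\in A}x_i$. The indicator of a predicate $\pi$ is $\mathcal I(\pi)$. As in [1], the running times of our algorithms count operations on real numbers.

## 2 Problem Description and Result

Learner is given $N\ge2$, $T\ge3$ and $C,D>0$. On trial $t\in[T]$:

1. Nature holds hidden vectors $c^t\in[0,C]^N$ and $d^t\in[0,D]^N$.
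2. Learner picks a non-empty set $X^t\subseteq[N]$.
3. Learner sees both vectors and pays $\ell^t(X^t):=c^t(X^t)+\min_{i\in X^t}d^t_i$.

Nature fixes its sequence in advance. Learner's expected loss is $L:=\mathbb E\sum_t\ell^t(X^t)$. For a non-empty comparator $X^*\subseteq[N]$ we put
$$K:=|X^*|,\qquad F:=\sum_t c^t(X^*),\qquad S:=\sum_t\min_{i\in X^*}d_i^t .$$
We also put $B:=C+D$ and $H_\gamma:=\gamma C+B/2$.

**Theorem 2.1.** *There is an algorithm, taking time $O(N\ln(NT))$ per trial, such that simultaneously for all comparators $X^*$, all $\gamma\in[1,T]$ and all $\epsilon\in[1/T,T]$,*
$$L\le S+e^{-\gamma}(DT-S)+(1+\epsilon)\gamma F+\Big(1+\frac2\epsilon\Big)H_\gamma K\ln\Big(3\Big(1+\frac2\epsilon\Big)\gamma JN\Big),$$
*where $J\le3\log_2T+4$ is the number of learning rates that it uses.*

The algorithm is not told $K$, $\gamma$ or $\epsilon$, so they may be chosen in hindsight.

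**Corollary 2.2.** *Let $\epsilon\in[1/T,1]$ and $R:=\frac K\epsilon(C\ln T+D)\ln\frac{N\ln T}{\epsilon}$. The algorithm of Theorem 2.1 satisfies all of the following.*

1. *$L\le S+(1+\epsilon)F\ln T+O(R)$.*
2. *If $0<F\le DT/e$ then $L\le S+(1+\epsilon)F\big(1+\ln\frac{DT}{F}\big)+O(R)$. If $F>DT/e$ then $L\le S+(2+\epsilon)F+O(R)$.*
3. *If $F=S=0$ and $N\ge T$ then $L\le(1+o(1))\,CK\ln N\ln T$, as $T\to\infty$ with $C$ and $D$ fixed.*

Part 1 with $\epsilon=1$ implies (1) whenever $\ln N\le T$. When $\ln N>T$, the bound (1) is met by always opening the same single site.

The next theorem shows that each of the leading constants is the best possible.

**Theorem 2.3.** *Let $C=D=1$, and fix constants $\epsilon\in(0,1)$, $\beta\in[0,1)$ and $\alpha,\gamma\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised algorithm running in time polynomial in $N$ and $T$ has any one of the following guarantees for all sufficiently large $T$ and all comparators with $S=0$:*

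- *(a) $L\le(1-\epsilon)\gamma F+e^{-\gamma}T+N^\alpha T^\beta$;*
- *(b) $L\le(1-\epsilon)(1-\beta)F\ln T+KT^\beta\ln^\alpha(NT)$;*
- *(c) $L\le(1-\epsilon)K\ln N\ln T$ whenever $F=0$ and $N\ge T$.*

*This holds even if the algorithm is told $K$.*

Part (a) matches Theorem 2.1 at every constant $\gamma$. Part (b) matches it at $\gamma=(1-\beta)\ln T$. Part (c) matches Corollary 2.2(3). The factor $\ln T$ in (c) is due only to the limit on computation:

**Theorem 2.4.** *Given $K$, there is an algorithm (not efficient) with*
$$L\le CK\ln(N/K)+D\ln\binom NK\le BK\ln N$$
*whenever some set of $K$ sites has $F=S=0$.*

## 3 The Algorithm

We describe our algorithms by the methods **initialise**, **play** and **update**, following [1]. The first is called once. On each trial, **play** outputs $X^t$ and then **update** receives $(c^t,d^t)$.

### 3.1 Intensities and Benefits

Learner keeps a vector $x\ge0$ of *intensities*, one for each site. Their total $z:=x([N])$ is free to grow and shrink, which is why $K$ need not be known.

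To turn $x$ into a non-empty set, define
$$q(x):=\begin{cases}(1-1/z)\,x&\text{if }z\ge1,\\0&\text{if }z<1,\end{cases}\qquad p(x):=x-q(x)+(1-z)^+e_1 .$$
Then $p(x)$ is a probability vector. Independently draw a site $k$ from $p(x)$ and exponential variables $\xi_1,\dots,\xi_N$ of mean one. Open the set
$$X:=\{k\}\cup\{i:\xi_i<q_i(x)\}.\tag{3}$$

Once $d$ is revealed, let $y(r):=x(\{i:d_i\le r\})$ and $\sigma:=C\,\mathcal I(z<1)$. The *benefit* of site $i$ is
$$b_i:=\sigma+\int_{d_i}^De^{-y(r)}\,dr .\tag{4}$$
The integral is the rate at which extra intensity on $i$ lowers $\int_0^De^{-y(r)}dr$, which bounds the expected connection cost. The term $\sigma$ accounts for having to open a site even when $z<1$.

Algorithm 1 has as parameters a finite set $\Sigma$ of positive *scales* and an initial weight $\omega>0$. Scale $s$ has learning rate $1/(s+C)$.

> **Algorithm 1:** $\mathrm{FL}(\Sigma,\omega)$
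>
> **initialise:**
> - For all $i\in[N]$ and $s\in\Sigma$ set $w_{i,s}\leftarrow\omega$.
>
> **play:**
> - For all $i\in[N]$ set $x_i\leftarrow\sum_{s\in\Sigma}w_{i,s}/(s+C)$.
> - Return a set drawn by (3), with fresh randomness.
>
> **update**$(c,d)$**:**
> - Compute $b$ by (4).
> - For all $i\in[N]$ and $s\in\Sigma$ set $w_{i,s}\leftarrow w_{i,s}\big(1+\frac{b_i-c_i}{s+C}\big)$.

The weights stay positive because $c_i<s+C$. Each weight can be seen as an account that buys intensity at price $c_i$ and is repaid at rate $b_i$.

### 3.2 An Algorithm for when the Trade-off is Chosen in Advance

If $\gamma$ and $\epsilon$ are fixed beforehand then one scale is enough.

**Theorem 3.1.** *Let $\gamma\ge1$ and $\epsilon>0$. Run Algorithm 1 with $\Sigma=\{H_\gamma/(\epsilon\gamma)\}$ and $\omega=(1+1/\epsilon)H_\gamma/N$. It takes time $O(N\ln N)$ per trial and space $O(N)$, and for every comparator*
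$$L\le S+e^{-\gamma}(DT-S)+(1+\epsilon)\gamma F+(1+1/\epsilon)H_\gamma K\ln N .$$

Taking $\gamma=\ln T$ gives (2).

### 3.3 The Main Algorithm

The algorithm of Theorem 2.1 is Algorithm 1 with
$$\Sigma:=\Big\{2^jB:\ j\in\mathbb Z,\ \frac1{2T^2}\le2^j\le3T\Big\},\qquad J:=|\Sigma|,\qquad\omega:=\frac{B}{2NJ}.$$
Here $J\le\log_2(6T^3)+1\le3\log_2T+4$. The algorithm never restarts, and it uses space $O(N\ln T)$.

### 3.4 An Algorithm for Migration Costs and Changing Comparators

Migration costs were left as an open direction in [1]. We model them by a price $P\ge0$ for each newly opened site. The number of *activations* of a sequence of sets $Y^1,\dots,Y^T$ is $\sum_t|Y^t\setminus Y^{t-1}|$, where $Y^0:=\emptyset$.

Given $\gamma\ge1$ and $\epsilon\in(0,1]$, put
$$H':=H_\gamma+3\gamma P,\qquad s:=\frac{H'}{\epsilon\gamma},\qquad\rho:=s+C+3P,\qquad\delta:=\frac1{NT}.$$

> **Algorithm 2**
>
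> **initialise:**
> - Set $x_i\leftarrow\delta$ for all $i$.
> - Draw $k$ and $\xi_1,\dots,\xi_N$ as in (3).
>
> **play:**
> - Return $\{k\}\cup\{i:\xi_i<q_i(x)\}$.
>
> **update**$(c,d)$**:**
> - Compute $b$ by (4), and set $p\leftarrow p(x)$.
> - For all $i$ set $x_i\leftarrow x_i\big(1+\frac{b_i}\rho-\frac{c_i}{s+C}\big)+\delta$. Then set $p'\leftarrow p(x)$.
> - Keep $k$ with probability $\min\{1,p'_k/p_k\}$. Otherwise redraw it in proportion to $(p'-p)^+$.

**Theorem 3.2.** *Take any sequence of non-empty sets, with $K$ activations, total opening cost $F$ and total connection cost $S$. Let $Q$ be the expected number of activations of Algorithm 2. Then*
$$L+PQ\le S+e^{-\gamma}(DT-S)+(1+\epsilon)\gamma F+(1+1/\epsilon)H'K\ln(23\gamma NT^2).$$
*The algorithm takes time $O(N\ln N)$ per trial.*

## 4 Conclusions and Open Problems

The Facility location game can be played in quasi-linear time with a polylogarithmic additive term. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the trade-off between opening and connection costs is optimal, and so is the leading constant of the zero-loss bound. Two finer questions remain.

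- Theorem 2.1 attains the best constant on $F$ with small $\epsilon$, and the best additive constant with large $\epsilon$. We have not determined the best constant when $F$ is comparable to $CK\ln N$.
- Our lower bounds take $C=D$. We do not claim that the term $DK\ln N$ is optimal when $D$ is much larger than $C\ln T$.

## References

1. S. Pasteris, T. He, F. Vitale, S. Wang and M. Herbster. Online learning of facility locations. ALT 2021. arXiv:2007.02801.
2. S. Pasteris, A. Rumi, F. Vitale and N. Cesa-Bianchi. Sum-max submodular bandits. AISTATS 2024. arXiv:2311.05975.
3. T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang and X. Xiao. Unconstrained submodular maximization with modular costs: tight approximation and application to profit maximization. PVLDB, 2021.
4. Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
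5. D. Fotakis, G. Piliouras and S. Skoulakis. Efficient online learning for dynamic $k$-clustering. ICML 2021.
6. D. Christou, S. Skoulakis and V. Cevher. Efficient online clustering with moving costs. NeurIPS 2023.
7. A. Hebbar, R. Ge, A. Kumar and D. Panigrahi. Learning-augmented algorithms for $k$-median via online learning. arXiv:2603.18157.
8. A. Gupta, G. Kehne and R. Levin. Set covering with our eyes wide shut. arXiv:2304.02063.
9. S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. STOC 2011.
10. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 1988.
11. N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
12. W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT 2015.
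13. F. Orabona and D. Pál. Coin betting and parameter-free online learning. NIPS 2016.
14. P. Auer and M. Warmuth. Tracking the best disjunction. Machine Learning, 1998.
15. A. Blum and C. Burch. On-line learning and the metrical task system problem. Machine Learning, 2000.
16. I. Dinur and D. Steurer. Analytical approach to parallel repetition. STOC 2014. arXiv:1305.1979.
17. S. Korman. On the use of randomization in the online set cover problem. Master's thesis, Weizmann Institute of Science, 2004.
18. S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. Journal of Algorithms, 1999.

## Appendix A: Efficient Computation

Sort the sites so that $d_{v(1)}\le\dots\le d_{v(N)}$, and put $d_{v(N+1)}:=D$. On the interval $[d_{v(l)},d_{v(l+1)})$ the function $y$ equals $y_l:=\sum_{j\le l}x_{v(j)}$. Hence
$$b_{v(j)}=\sigma+\sum_{l=j}^N\big(d_{v(l+1)}-d_{v(l)}\big)e^{-y_l}.$$
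One forward pass computes every $y_l$, and one backward pass computes every benefit. Drawing the set (3) takes time $O(N)$. A trial therefore takes time $O(N\ln N+N|\Sigma|)$ in Algorithm 1, and time $O(N\ln N)$ in Algorithm 2.

## Appendix B: The Analysis of the Algorithm

In Algorithm 1 the total weight changes by $x\cdot(b-c)$ on each trial. We first bound the sum of this change and the expected loss, in terms of any one site.

**Theorem B.1.** *Let $x\ge0$, $c\in[0,C]^N$ and $d\in[0,D]^N$. Let $X$ and $b$ be given by (3) and (4). Then $x\cdot b\le B$, and for every $i\in[N]$ and $\gamma\ge1$,*
$$\mathbb E\Big[c(X)+\min_{j\in X}d_j\Big]+x\cdot(b-c)\le d_i+e^{-\gamma}(D-d_i)+\min\{\gamma b_i,B\}.$$

The cap $B$ allows the last term to be bounded by a logarithm, with no remainder that depends on the benefit.

**Theorem B.2.** *Let $s,\rho,\gamma>0$ and $a:=\gamma\rho+B/2$. For all numbers $b\ge0$ and $c\in[0,C]$,*
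$$\min\{\gamma b,B\}\le a\ln\Big(1+\frac b\rho-\frac c{s+C}\Big)+\frac as\,c .$$

These logarithms telescope over the trials, which gives the following bound.

**Theorem B.3.** *Take any comparator, any $\gamma\ge1$ and any $s\in\Sigma$, and let $a:=\gamma s+H_\gamma$. Algorithm 1 satisfies*
$$L\le S+e^{-\gamma}(DT-S)+\frac asF+aK\ln\frac a{e\omega}+N|\Sigma|\omega .$$

## Appendix C: Proofs

A superscript $t$ denotes the value of a quantity on trial $t$. Weights and intensities are taken before that trial's update.

### C.1 Proof of Theorem B.1

Write $p=p(x)$ and $q=q(x)$, so that $p+q=x+(1-z)^+e_1$. Site $j$ is opened with probability at most $p_j+1-e^{-q_j}\le p_j+q_j$. Therefore
$$\mathbb E\,c(X)\le x\cdot c+\sigma(1-z).$$

For every $A\subseteq[N]$, independence gives
$$\mathbb P(X\cap A=\emptyset)=(1-p(A))\,e^{-q(A)}\le e^{-p(A)-q(A)}\le e^{-x(A)}.$$
Taking $A=\{j:d_j\le r\}$ and integrating over $r$, we get
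$$\mathbb E\min_{j\in X}d_j\le\int_0^De^{-y(r)}\,dr .$$

Exchanging the sum over sites with the integral in (4) gives
$$x\cdot b=\sigma z+\int_0^Dy(r)e^{-y(r)}\,dr .$$
This is at most $B$, since $\sigma z\le C$ and $ye^{-y}\le1$.

By these three relations, the left-hand side in the theorem is at most
$$\sigma+\int_0^D(1+y(r))e^{-y(r)}\,dr .$$
The integrand is at most $1$. Using this on $[0,d_i]$, we see that the expression is at most $d_i+e^{-\gamma}(D-d_i)+g$, where
$$g:=\sigma+\int_{d_i}^D\Big((1+y(r))e^{-y(r)}-e^{-\gamma}\Big)dr .$$
The same bound on the integrand gives $g\le C+D=B$. Also, multiplying $1+y-\gamma\le e^{y-\gamma}$ by $e^{-y}$ gives
$$(1+y)e^{-y}-e^{-\gamma}\le\gamma e^{-y}.$$
Hence $g\le\sigma+\gamma(b_i-\sigma)\le\gamma b_i$, because $\gamma\ge1$. ∎

### C.2 Proof of Theorem B.2

Let $g:=\min\{\gamma b,B\}$, $u:=b/\rho$ and $v:=c/(s+C)<1$. Using both bounds on $g$,
$$g+\frac{gu}2\le\gamma\rho u+\frac{Bu}2=au .$$
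For $u\ge0$ we have $u/(1+u/2)\le\ln(1+u)$. Indeed, both sides vanish at $0$, and their derivatives satisfy $(1+u/2)^{-2}\le(1+u)^{-1}$. So $g\le a\ln(1+u)$. Finally,
$$\ln(1+u)-\ln(1+u-v)\le\frac v{1+u-v}\le\frac v{1-v}=\frac c{s+C-c}\le\frac cs .$$
Combining the last two bounds proves the theorem. ∎

### C.3 Proof of Theorem B.3

The weights depend only on the costs, so they are not random. Let $W^t$ be the sum of all the weights on trial $t$. The update gives $W^{t+1}-W^t=x^t\cdot(b^t-c^t)$.

On each trial apply Theorem B.1 to a site of $X^*$ that minimises $d_i^t$. The terms $\min\{\gamma b^t_i,B\}$ are non-negative, so we may add those of the other sites of $X^*$. Summing over $t$,
$$L+W^{T+1}-W^1\le S+e^{-\gamma}(DT-S)+\sum_{i\in X^*}\sum_t\min\{\gamma b_i^t,B\}.$$

Now apply Theorem B.2 with $\rho=s+C$, for which $\gamma\rho+B/2=a$. The logarithm there equals $\ln(w^{t+1}_{i,s}/w^t_{i,s})$. So the double sum is at most
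$$\frac asF+\sum_{i\in X^*}a\ln\frac{w^{T+1}_{i,s}}{\omega}.$$
For every $w>0$, the inequality $\ln(w/a)\le w/a-1$ gives
$$a\ln\frac w\omega\le w+a\ln\frac a{e\omega}.$$
The result follows, since $\sum_{i\in X^*}w^{T+1}_{i,s}\le W^{T+1}$ and $W^1=N|\Sigma|\omega$. ∎

### C.4 Proof of Theorem 3.1

Apply Theorem B.3 with the only scale, $s=H_\gamma/(\epsilon\gamma)$. Then $a=(1+1/\epsilon)H_\gamma$, $a/s=(1+\epsilon)\gamma$ and $\omega=a/N$. The last two terms sum to $aK(\ln N-1)+a\le aK\ln N$. Appendix A gives the running time. ∎

### C.5 Proof of Theorem 2.1

Let
$$s^*:=\frac{H_\gamma}{\epsilon\gamma}=\frac1\epsilon\Big(C+\frac B{2\gamma}\Big).$$
The ranges of $\gamma$ and $\epsilon$ give $B/(2T^2)\le s^*\le3BT/2$. So some $s\in\Sigma$ has $s^*\le s<2s^*$. For this $s$, the number $a=\gamma s+H_\gamma$ satisfies
$$\frac as\le(1+\epsilon)\gamma,\qquad\frac B2\le a\le\Big(1+\frac2\epsilon\Big)H_\gamma .$$
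Since $NJ\omega=B/2\le aK$, the last two terms of Theorem B.3 sum to at most $aK\ln(a/\omega)$. Since $2H_\gamma/B\le2\gamma+1\le3\gamma$,
$$1\le\frac a\omega\le3\Big(1+\frac2\epsilon\Big)\gamma JN .$$
Substituting into Theorem B.3 gives the bound. Appendix A gives the running time. ∎

### C.6 Proof of Corollary 2.2

For $\gamma\le\ln T$ and $\epsilon\le1$, the last term of Theorem 2.1 is $O(R)$. Also $D=O(R)$. Part 1 follows by taking $\gamma=\ln T$.

For Part 2 with $F\le DT/e$, take $\gamma=\min\{\ln T,\ln(DT/F)\}\ge1$, so that $e^{-\gamma}DT\le F+D$. With $F>DT/e$, take $\gamma=1$.

For Part 3, apply Theorem 2.1 with $\gamma=\ln T$ and $\epsilon=T$ to get
$$L\le D+(1+2/T)(C\ln T+B/2)\,K\ln(5JN\ln T).$$
When $N\ge T$ the last logarithm is $(1+o(1))\ln N$. ∎

### C.7 Proof of Theorem 3.2

The intensities again depend only on the costs. If $k$ has law $p$ before an update, then afterwards it equals $i$ with probability $\min\{p_i,p'_i\}+(p'_i-p_i)^+=p'_i$. It also remains independent of $\xi_1,\dots,\xi_N$. So $X^t$ has the law (3), and Theorem B.1 applies on every trial. The probability that $k$ changes is $\|(p'-p)^+\|_1$, the total variation distance between $p$ and $p'$.

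Let $u_t:=\|(x^{t+1}-x^t)^+\|_1$ and $v_t:=\|(x^t-x^{t+1})^+\|_1$.

**Lemma C.1.** $Q\le2+3\sum_tu_t$.

*Proof.* Suppose that $x\le\bar x$, with totals $z$ and $\bar z$. Then $q(x)\le q(\bar x)$, and
$$\|q(\bar x)-q(x)\|_1=(\bar z-1)^+-(z-1)^+\le\bar z-z .$$
Since $q(x)\le q(\bar x)$ and $(1-\bar z)^+\le(1-z)^+$, we also have $p(\bar x)-p(x)\le\bar x-x$. So $p(x)$ and $p(\bar x)$ are within total variation distance $\bar z-z$.

Apply these facts with $\bar x=\max\{x^t,x^{t+1}\}$, once for $x=x^t$ and once for $x=x^{t+1}$. By the triangle inequality, $k$ changes with probability at most $u_t+v_t$. The exponential density is at most one and $q(x^{t+1})\le q(\bar x)$, so the expected number of sites with $q_i(x^t)\le\xi_i<q_i(x^{t+1})$ is at most $u_t$. Hence
$$\mathbb E|X^{t+1}\setminus X^t|\le2u_t+v_t .$$
As $z^1=1/T<1$, we have $|X^1|=1$. As $z^{T+1}\ge0$, we have $\sum_tv_t\le1+\sum_tu_t$. The lemma follows. □

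The update gives
$$u_t\le\frac{x^t\cdot b^t}\rho+\frac1T,\qquad z^{t+1}-z^t=\frac{x^t\cdot b^t}\rho+\frac1T-\frac{x^t\cdot c^t}{s+C}.\tag{5}$$
Since $\rho=s+C+3P$, these imply
$$3Pu_t+(s+C)(z^{t+1}-z^t)\le x^t\cdot(b^t-c^t)+\rho/T .$$
Sum over $t$, and use Lemma C.1 together with $2P+(s+C)z^1\le\rho$. This gives
$$PQ\le\sum_tx^t\cdot(b^t-c^t)+2\rho .$$

Let $a:=\gamma\rho+B/2=(1+1/\epsilon)H'$. Then $a\ge\rho$ and $a/s=(1+\epsilon)\gamma$. Write $Y^1,\dots,Y^T$ for the comparator sequence. The factor multiplying $x_i^t$ in the update is at most $x_i^{t+1}/x_i^t$. So Theorems B.1 and B.2, applied as in Section C.3, give
$$L+PQ\le S+e^{-\gamma}(DT-S)+(1+\epsilon)\gamma F+2a+a\sum_t\sum_{i\in Y^t}\ln\frac{x_i^{t+1}}{x_i^t}.$$

We have $x^t\cdot b^t\le B$ and $\rho\ge s\ge B/(2\gamma)$. By (5), for all $t\le T+1$,
$$\delta\le x_i^t\le z^t\le1/T+1+2\gamma T\le3\gamma T .$$
The double sum splits into $K$ telescoping sums, one for each maximal run of trials that a site spends in the comparator. Each is at most $\ln(3\gamma T/\delta)=\ln(3\gamma NT^2)$. The bound follows because $K\ge1$ and $3e^2<23$. Appendix A gives the running time. ∎

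## Appendix D: The Limits of Polynomial-Time Algorithms

We use the following published result.

**Theorem D.1** (Dinur and Steurer [16, Corollary 1.5]). *For every constant $\theta\in(0,1)$, it is NP-hard to approximate set cover to within a factor of $\theta\ln n$, where $n$ is the size of the instance.*

### D.1 Proof of Theorem 2.3

Take a set cover instance of size $n$. We may assume that $n$ is large, as small instances can be solved exactly. Duplicating elements and sets does not change the optimum, so we may assume that the universe is $[n]$ and the sets are $A_1,\dots,A_n$.

Let $K$ be the size of a smallest cover. We may treat $K$ as known: try all $n$ values, each under a polynomial time limit, and keep the smallest cover found.

From each guarantee we build a polynomial-time procedure that, with probability $1-o(1)$, finds a cover of size at most $\theta K\ln n$ for a constant $\theta<1$. By Theorem D.1 this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

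We use two simple facts.

- *Repetition.* Suppose that an experiment has a computable non-negative score of mean at most $\mu$, and let $\nu>1$ be a constant. By Markov's inequality, the best of $n$ independent runs has score at most $\nu\mu$, except with probability at most $\nu^{-n}$.
- *Completion.* For $Y\subseteq[n]$, let $\chi(Y)$ be $|Y|$ plus the number of elements outside $\bigcup_{i\in Y}A_i$. Adding one set for each such element turns $Y$ into a cover of size at most $\chi(Y)$.

Below, the costs are random and independent of Learner, and $\bar L$ denotes $L$ averaged over them.

**Part (a).** Lowering $\gamma$ slightly and halving $\epsilon$ only weakens the guarantee. So we may assume that $e^{-\gamma}$ is rational, with $\gamma>0$. Put $\kappa:=\epsilon\gamma/2$ and $N:=n$. Choose $T$ polynomial in $n$ and large enough that $n^\alpha T^{\beta-1}\le e^{-\gamma}\kappa/2$.

We build a cover in phases. Let $V\ne\emptyset$ be the set of elements still uncovered at the start of a phase. For $X\subseteq[n]$, let $h(X):=|X|/K$, and let $u(X)$ be the fraction of $V$ outside $\bigcup_{i\in X}A_i$.

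Run Learner with every opening cost equal to $e^{-\gamma}/K$. On trial $t$, draw $j_t$ uniformly from $V$ and set $d_i^t:=\mathcal I(j_t\notin A_i)$. An optimal cover has $S=0$ and $F=e^{-\gamma}T$. Given $X^t$, the expected loss on trial $t$ is $e^{-\gamma}h(X^t)+u(X^t)$. The guarantee therefore gives
$$\mathbb E\min_t\big(h(X^t)+e^\gamma u(X^t)\big)\le\frac{e^\gamma\bar L}T\le1+\gamma-\frac{3\kappa}2 .$$

By repetition we find a set $X$ whose values $h=h(X)$ and $u=u(X)$ satisfy $h+e^\gamma u\le1+\gamma-\kappa$. Then $h\le1+\gamma$ and, with $\kappa':=\kappa/(1+\gamma)$,
$$u\le e^{-\gamma}(1+\gamma-\kappa-h)\le e^{-\kappa-h}\le e^{-(1+\kappa')h}.$$
Add $X$ to the cover, and begin a new phase if any element remains.

Since $u<1$ there are at most $n$ phases, so all of them succeed with probability $1-o(1)$. At least one element remains before the last phase. Hence the earlier phases satisfy $(1+\kappa')\sum h\le\ln n$. The cover has size at most
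$$K\Big(\frac{\ln n}{1+\kappa'}+1+\gamma\Big),$$
as required.

**Part (b).** By weakening the guarantee we may take $\epsilon$ and $\beta$ to be rational. Put $N:=n$ and $T:=\lceil n^{(1+\epsilon)/(1-\beta)}\rceil$. Let every opening cost be $1/n$. On trial $t$, draw $j_t$ uniformly from $[n]$ and set $d_i^t:=\mathcal I(j_t\notin A_i)$.

An optimal cover has $S=0$ and $F=KT/n$. Given $X^t$, the expected loss on trial $t$ is $\chi(X^t)/n$. So
$$\begin{aligned}\mathbb E\min_t\chi(X^t)\le\frac{n\bar L}T&\le(1-\epsilon)(1-\beta)K\ln T+Kn^{-\epsilon}\ln^\alpha(nT)\\&=(1-\epsilon^2+o(1))K\ln n .\end{aligned}$$
Repetition and completion give the required cover.

**Part (c).** Fix an integer $m\ge2$ with $(1-\epsilon)\frac{m+1}{m-1}<1$. We use $n^m$ copies of the instance. The sites are the pairs $(r,i)$, where $r\in[n^m]$ is a copy and $i\in[n]$ indexes a set. Put
$$N:=n^{m+1},\qquad T:=\lfloor(m-1)(n-1)\ln n\rfloor ,$$
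so that $N\ge T$ for large $n$.

All copies begin alive. On trial $t$, each copy that is alive at the start of the trial dies independently with probability $1/n$. Independently, $j_t$ is drawn uniformly from $[n]$. The costs are as follows.

- Site $(r,i)$ has opening cost $1$ if copy $r$ dies on trial $t$, and $0$ otherwise.
- Site $(r,i)$ has connection cost $0$ if copy $r$ was alive at the start of trial $t$ and $j_t\in A_i$. Otherwise its connection cost is $1$.

We first bound Learner's loss from above. A given copy survives all $T$ trials with probability
$$(1-1/n)^T\ge e^{-T/(n-1)}\ge n^{1-m}.$$
So the probability that no copy survives is at most $(1-n^{1-m})^{n^m}\le e^{-n}$. If a copy survives, an optimal cover within it is a set of $K$ sites with $F=S=0$, and the guarantee applies to that cost sequence. On any sequence the loss is at most $T(N+1)$. Hence
$$\bar L\le(1-\epsilon)K\ln N\ln T+e^{-n}T(N+1).\tag{6}$$

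We next extract covers from Learner's choices. Let $Y^t$ be the set of indices $i$ such that $(r,i)\in X^t$ for some copy $r$ alive at the start of trial $t$. Condition on the earlier trials and on $X^t$. At least $|Y^t|$ sites of $X^t$ lie in live copies, and each of them costs $1$ with probability $1/n$. The connection cost is $1$ exactly when $j_t\notin\bigcup_{i\in Y^t}A_i$. So the conditional expected loss is at least $\chi(Y^t)/n$.

Combining this with (6), and using $\ln T=(1+o(1))\ln n$, we obtain
$$\mathbb E\min_t\chi(Y^t)\le\frac{n\bar L}T\le\Big((1-\epsilon)\frac{m+1}{m-1}+o(1)\Big)K\ln n .$$
The simulation takes polynomial time because $m$ is a constant. Repetition and completion give the required cover. ∎

### D.2 Proof of Theorem 2.4

Let $\mathcal V_t$ be the family of $K$-element sets that have zero loss on every trial before $t$. By assumption it is never empty. For a distribution $\mu$ on $K$-element sets, let $\pi_i(\mu):=\sum_{X\ni i}\mu_X$. With the convention $0\ln0=0$, define
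$$\Phi(\mu):=-D\sum_X\mu_X\ln\mu_X-C\sum_i\pi_i(\mu)\ln\pi_i(\mu).$$
Both terms are concave and non-negative. Since $\sum_i\pi_i(\mu)=K$, Jensen's inequality gives
$$0\le\Phi(\mu)\le D\ln\binom NK+CK\ln\frac NK .\tag{7}$$
On trial $t$, Learner draws $X^t$ from the distribution $\mu^t$ that maximises $\Phi$ among those supported on $\mathcal V_t$. Write $\pi^t_i:=\pi_i(\mu^t)$.

The distribution $\mu^t$ gives positive mass to every member of $\mathcal V_t$. Otherwise, mix in a missing member with a small weight $\tau$. This raises the first term of $\Phi$ by at least $D\tau\ln(1/\tau)-O(\tau)$. By concavity it lowers the second term by at most $O(\tau)$, which contradicts maximality.

Sites lying in no member of $\mathcal V_t$ have $\pi_i^t=\pi_i^{t+1}=0$, and we omit them from the sums below. All other sites have $\pi_i^t>0$. So $\Phi$, restricted to distributions on $\mathcal V_t$, is differentiable at its interior maximiser $\mu^t$. Since $\mathcal V_{t+1}\subseteq\mathcal V_t$, its derivative in the direction $\mu^{t+1}-\mu^t$ is zero. Adding this derivative to $\Phi(\mu^t)-\Phi(\mu^{t+1})$ gives
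$$\Phi(\mu^t)-\Phi(\mu^{t+1})=D\sum_{X\in\mathcal V_t}\phi(\mu_X^{t+1},\mu_X^t)+C\sum_i\phi(\pi_i^{t+1},\pi_i^t),$$
where $\phi(u,v):=u\ln(u/v)-u+v\ge0$ and $\phi(0,v)=v$.

A set with positive connection cost on trial $t$ has $\mu_X^{t+1}=0$. A site with positive opening cost on trial $t$ has $\pi_i^{t+1}=0$. Keeping only these terms,
$$\Phi(\mu^t)-\Phi(\mu^{t+1})\ge D\,\mathbb P\Big(\min_{i\in X^t}d_i^t>0\Big)+C\sum_{i:\,c_i^t>0}\pi_i^t\ge\mathbb E\,\ell^t(X^t).$$
Summing over $t$ and applying (7) proves the theorem. ∎
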